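# The Ishikawa Iteration with Nonincreasing Parameters for Continuous Pseudocontractive Mappings: Counterexamples and an Exact Criterion in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishikawa's iteration converges for every Lipschitzian pseudocontractive self-mapping of a compact convex subset of a Hilbert space. We show that Lipschitz continuity cannot be weakened to continuity for any nonincreasing choice of Ishikawa's parameters $\alpha_n,\beta_n$. For each such choice, every infinite-dimensional Hilbert space carries a counterexample, and the cluster set of the iterates can be any prescribed continuum lying in a closed subspace of infinite codimension. In the plane, again for nonincreasing parameters, we prove that the iteration converges for all continuous pseudocontractions if and only if $\sum(\alpha_n^2+\alpha_n\beta_n^2)<\infty$. When this series diverges, as it does for $\alpha_n=\beta_n=(n+1)^{-1/2}$, there is a planar mapping for which the iteration diverges from almost every starting point.

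**Keywords.** Continuous pseudocontractive mapping; Fixed point problem; Ishikawa iteration; Maximal monotone operator; Set of cluster points.

## 1. Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, compact and convex, and let $T:C\to C$ be continuous and pseudocontractive. By Schauder's theorem, the fixed point set $Fix(T)$ is nonempty. The problem is to approximate one of its points by evaluating $T$.

In 1974, Ishikawa [7] proposed the algorithm
$$
\begin{cases}
y_n=(1-\beta_n)x_n+\beta_nTx_n,\\
x_{n+1}=(1-\alpha_n)x_n+\alpha_nTy_n,\quad n\ge0,
\end{cases}\tag{1.1}
$$
with parameters satisfying

- (C1) $0<\alpha_n\le\beta_n\le1$;
- (C2) $\lim_{n\to\infty}\beta_n=0$;
- (C3) $\sum_{n=0}^\infty\alpha_n\beta_n=\infty$.

He proved that $\{x_n\}$ converges strongly to a fixed point when $T$ is Lipschitzian. The standard choice of parameters is $\alpha_n=\beta_n=(n+1)^{-1/2}$. The Lipschitz constant appears neither in the algorithm nor in (C1)–(C3), so it is natural to ask whether continuity is enough.

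In 1990, Liu [10] obtained convergence for continuous $T$ with finitely many fixed points. In 1999, Chidume and Moore [3] obtained it for continuous $T$ under the additional hypothesis
$$
\sum_{n=0}^\infty\alpha_n\beta_n\|Tx_n-Ty_n\|^2<\infty,\tag{1.2}
$$
which involves the unknown orbit. In 2001, Chidume and Mutangadura [4] showed that the simpler Mann iteration can diverge even for a Lipschitzian pseudocontraction. In 2014, Mutangadura [11] relaxed the compactness assumption in Ishikawa's theorem. To our knowledge, the question for (1.1) with a general continuous $T$ has remained open.

Other methods for continuous mappings change the algorithm. Bruck [2] added a regularizing term. Tseng [12] and Johnstone and Eckstein [8] used line searches. Zegeye [13] replaced evaluations of $T$ by the resolvent $T_r$, which is $(I+r(I-T))^{-1}$ when $T$ is defined on all of $H$. In 2022, Jung [9] combined this resolvent with the hybrid steepest descent method to treat split variational inclusions together with the fixed point problem for a continuous pseudocontraction. Without the inclusions, his algorithm for the minimum-norm solution has the form
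$$
x_{n+1}=\gamma_nx_n+(1-\gamma_n)T_{r_n}\big((1-\theta_n)x_n\big).\tag{1.3}
$$
Each step of (1.3) requires the solution of a nonlinear equation. If Ishikawa's theorem held for continuous mappings, two evaluations of $T$ per step would suffice on compact sets.

In this paper, we show that it does not hold. We assume, in addition to (C1)–(C3), that

- (C4) $\{\alpha_n\}$ and $\{\beta_n\}$ are nonincreasing,

and we prove the following.

1. In an infinite-dimensional space, the theorem fails for **every** such choice of parameters. Moreover, the possible cluster sets of $\{x_n\}$ are, up to isometry, exactly the nonempty compact connected subsets of Hilbert space (Theorems 3.1 and 3.2).
2. If $\sum(\alpha_n^2+\alpha_n\beta_n^2)=\infty$, it fails already in the plane, and for almost every starting point. A damping factor $1-\theta_n$ as in (1.3) does not prevent this when $\theta_n=o(\alpha_n^2+\alpha_n\beta_n^2)$ (Theorem 3.3).
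3. If $\sum(\alpha_n^2+\alpha_n\beta_n^2)<\infty$, it holds in the plane for every continuous pseudocontraction (Theorem 3.4).

## 2. Preliminaries

A mapping $F$ is *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y$ in its domain. A mapping $T$ is *pseudocontractive* if
$$
\|Tx-Ty\|^2\le\|x-y\|^2+\|(I-T)x-(I-T)y\|^2
$$
for all $x,y$ in its domain. Equivalently, $I-T$ is monotone. We write $P_D$ for the metric projection onto a closed convex set $D$, and recall that $I-P_D$ is monotone. A *continuum* is a nonempty compact connected set. Points of $\mathbb R^2$ are written $x=(\xi,z)$, and the components of a planar mapping $F$ are $F_1,F_2$.

**Lemma 2.1** ([1, Chapter II]). *In a real Hilbert space, the following hold:*

(i) *a monotone operator with nonempty graph has a maximal monotone extension whose domain lies in the closed convex hull of the original domain;*

(ii) *the sum of a maximal monotone operator and an everywhere defined monotone Lipschitzian mapping is maximal monotone;*

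(iii) *a maximal monotone operator has closed graph, and it is surjective if its domain is bounded.*

The next lemma allows us to prescribe an orbit first and find the mapping afterwards. For nonexpansive mappings, this strategy was used by Genel and Lindenstrauss [6].

**Lemma 2.2.** *Let $\Lambda$ be a bounded self-adjoint operator on $H$ with $\langle\Lambda f,f\rangle>0$ for $f\ne0$. Let $\{u_i\}$ and $\{f_i\}$ be relatively compact sequences in $H$ such that*
$$
\langle f_i-f_j,u_i-u_j\rangle\ge\langle\Lambda(f_i-f_j),f_i-f_j\rangle\quad\text{for all }i,j.\tag{2.1}
$$
*Then there are a compact convex set $C$ containing all $u_i$ and a continuous pseudocontractive mapping $T:H\to C$ with $Tu_i=u_i-f_i$ for all $i$.*

*Proof.* Let $D$ and $Q$ be the closed convex hulls of $\{u_i\}$ and $\{f_i\}\cup\{0\}$, respectively. Both are compact. By (2.1), the pairs $(f_i,u_i-\Lambda f_i)$ form a monotone graph. Extend it to a maximal monotone operator $B$ with domain in $Q$.

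By Lemma 2.1, $B+\Lambda$ is maximal monotone and surjective. It is also strictly monotone, so $F=(B+\Lambda)^{-1}:H\to Q$ is single-valued. Since $F$ has closed graph and $Q$ is compact, $F$ is continuous. Moreover, $Fu_i=f_i$.

Put $C=D-Q\supset D$ and $T=P_D-F$. Then $T(H)\subset C$ and $Tu_i=u_i-f_i$, and $I-T=(I-P_D)+F$ is monotone. □

The following vector field is the velocity field of an opening hinge. Such fields are familiar from the theory of expansive motions [5].

**Lemma 2.3.** *Let $\varphi:\mathbb R\to\mathbb R$ be nondecreasing, and let $\mu$ be an affine function with slope $\mu'$. Then*
$$
R(\xi,z)=\varphi\big(z/\mu(\xi)\big)\,\big(-\mu'z,\ \mu(\xi)\big)
$$
*is monotone on the set where $\mu(\xi)>0$.*

*Proof.* For $x=(\xi,z)$ and $\bar x=(\bar\xi,\bar z)$, put $t=z/\mu(\xi)$ and $\bar t=\bar z/\mu(\bar\xi)$. Both $(-\mu'z,\mu(\xi))$ and $(-\mu'\bar z,\mu(\bar\xi))$ have inner product $z\mu(\bar\xi)-\bar z\mu(\xi)$ with $x-\bar x$. Hence
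$$
\langle Rx-R\bar x,x-\bar x\rangle=\mu(\xi)\mu(\bar\xi)\big(\varphi(t)-\varphi(\bar t)\big)(t-\bar t)\ge0.\qquad\square
$$

The last lemma says that a planar monotone mapping behaves almost like a gradient along nearly vertical paths.

**Lemma 2.4.** *Let $M>0$, let $C\subset\mathbb R^2$ be compact with diameter at most $M$, and let $F:C\to\mathbb R^2$ be monotone with $\|Fx\|\le M$ on $C$. For every integer $N\ge1$, there is a function $\Phi_N:C\to[0,3M^2]$ such that, for all $x=(\xi,z)$ and $\bar x=(\bar\xi,\bar z)$ in $C$,*
$$
\langle Fx,\bar x-x\rangle\le\Phi_N(\bar x)-\Phi_N(x)+\frac{2M}{N}\|\bar x-x\|+3MN|\bar\xi-\xi|.\tag{2.2}
$$

*Proof.* Let $z_*$ be the least second coordinate of a point of $C$, and put $t_i=-M+2Mi/N$ for $0\le i\le N$. For $0\le i<N$, define the $N$-Lipschitzian function
$$
\zeta_i(\xi)=\sup\Big(\{z_*\}\cup\{\bar z-N|\xi-\bar\xi|:\ \bar x\in C,\ F_2\bar x\le t_i\}\Big).
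$$
If $F_2x\le t_i$, then $z\le\zeta_i(\xi)$. If $F_2x\ge t_{i+1}$, then $z\ge\zeta_i(\xi)$. Indeed, whenever $F_2\bar x\le t_i$ and $\bar z>z$, monotonicity gives
$$
\frac{2M}{N}(\bar z-z)\le(F_2x-F_2\bar x)(\bar z-z)\le(F_1x-F_1\bar x)(\xi-\bar\xi)\le2M|\xi-\bar\xi|.
$$

Define, on $\mathbb R^2$,
$$
\Phi_N(\xi,z)=M^2-M(z-z_*)+\frac{2M}{N}\sum_{i=0}^{N-1}\max\{z-\zeta_i(\xi),0\}.
$$
This function is convex in $z$, is $2MN$-Lipschitzian in $\xi$, and maps $C$ into $[0,3M^2]$.

Let $x\in C$ with $F_2x\in[t_k,t_{k+1}]$. As a function of $z$, the $i$th maximum has the subgradient $1$ at $x$ if $i<k$, the subgradient $0$ if $i>k$, and a subgradient in $[0,1]$ if $i=k$. Thus $\Phi_N(\xi,\cdot)$ has a subgradient in $[t_k,t_{k+1}]$ at $z$. It follows that
$$
\Phi_N(\bar x)-\Phi_N(x)\ge(F_2x)(\bar z-z)-\frac{2M}{N}|\bar z-z|-2MN|\bar\xi-\xi|.
$$
Since $(F_1x)(\bar\xi-\xi)\le MN|\bar\xi-\xi|$, we obtain (2.2). □

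## 3. The Ishikawa Algorithm

We use the following conventions in this section:

- the parameters satisfy (C1)–(C3), and (C4) is assumed only where stated;
- $\sigma_n=\alpha_n^2+\alpha_n\beta_n^2$;
- $F=I-T$, $a_n=Fx_n$, $b_n=Fy_n$, and $w_n=x_n-Ty_n=\beta_na_n+b_n$.

With this notation, (1.1) reads
$$
y_n=x_n-\beta_na_n,\qquad x_{n+1}=x_n-\alpha_n(\beta_na_n+b_n).\tag{3.1}
$$
For $p\in H$, put $D_n(p)=\alpha_n\beta_n\langle a_n,x_n-p\rangle+\alpha_n\langle b_n,y_n-p\rangle$. Expanding the square gives
$$
\|x_{n+1}-p\|^2=\|x_n-p\|^2-2D_n(p)-2\alpha_n\beta_n\langle a_n,w_n\rangle+2\alpha_n\beta_n^2\|a_n\|^2+\alpha_n^2\|w_n\|^2.\tag{3.2}
$$

We first record what continuity does imply. The result is in the spirit of [7, 10], and we include the short proof for completeness.

**Theorem 3.1.** *Let $C\subset H$ be compact and convex, and let $T:C\to C$ be continuous and pseudocontractive. For every $x_0\in C$, the cluster points of the sequence $\{x_n\}$ generated by (1.1) form a continuum contained in $Fix(T)$.*

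*Proof.* For $p\in Fix(T)$, monotonicity gives $D_n(p)\ge0$. Since $\alpha_n\le\beta_n$ and $w_n-a_n=Tx_n-Ty_n$, (3.2) yields Ishikawa's inequality
$$
\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\alpha_n\beta_n\big((1-2\beta_n)\|a_n\|^2-\|Tx_n-Ty_n\|^2\big).\tag{3.3}
$$
By uniform continuity, $\|Tx_n-Ty_n\|\to0$.

Put $d_n=\operatorname{dist}(x_n,Fix(T))$, and let $\varepsilon>0$. By compactness, there is $\kappa>0$ such that $\|Fx\|\ge\kappa$ whenever $\operatorname{dist}(x,Fix(T))\ge\varepsilon$. Hence, for large $n$,
$$
d_n\ge\varepsilon\quad\Longrightarrow\quad d_{n+1}^2\le d_n^2-\tfrac12\kappa^2\alpha_n\beta_n.
$$
By (C3), $d_n<\varepsilon$ infinitely often. Since $\|x_{n+1}-x_n\|\to0$, it follows that $\limsup d_n\le\varepsilon$. Thus $d_n\to0$. Finally, a sequence in a compact set whose increments tend to zero has a connected cluster set. □

In infinite dimension, every continuum allowed by Theorem 3.1 occurs, up to isometry.

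**Theorem 3.2.** *Assume (C1)–(C4). Let $H_0$ be a closed subspace of $H$ of infinite codimension, and let $K\subset H_0$ be a continuum. Then there are a compact convex set $C\subset H$, a continuous pseudocontractive mapping $T:H\to C$, and $x_0\in C$ such that the set of cluster points of the sequence $\{x_n\}$ generated by (1.1) is exactly $K$. If $K$ has more than one point, then $\{x_n\}$ does not converge, even weakly.*

*Proof.* The orbit will run through small triangles, each in its own plane. Each triangle makes the monotonicity inequalities strict enough to permit a displacement in $H_0$.

Call $n\ge1$ *regular* if $\beta_n\le\frac12$ and $\alpha_{n+1}\ge\alpha_n/2$.

**Step 1.** Construct one triangle.

Let $n$ be regular and $\delta>0$. We claim that there are a finite set $X\subset\mathbb R^2$, a mapping $f:X\to\mathbb R^2$, and points $u_k,v_k\in X$ $(k\ge0)$ with the following properties:

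(a) $v_k=u_k-\beta_kf(u_k)$ and $u_{k+1}=u_k-\alpha_k(\beta_kf(u_k)+f(v_k))$ for all $k$;

(b) $\langle f(u)-f(u'),u-u'\rangle>0$ for distinct $u,u'\in X$, and this number is at least $\beta_n/4$ if $u=v_n$;

(c) $v_n$ differs from every $u_k$ and from every $v_k$ with $k\ne n$;

(d) the norms of $u_k,v_k,f(u_k),f(v_k)$ are at most $3$ for all $k$, at most $\delta$ for $k<n-1$, and zero for $k>n+1$.

Write $f(u)=u+g(u)$. Then (a) becomes
$$
v_k=(1-\beta_k)u_k-\beta_kg(u_k),\qquad u_{k+1}=(1-\alpha_k)u_k-\alpha_kg(v_k).\tag{3.4}
$$
Abbreviate $\alpha=\alpha_n$, $\beta=\beta_n$, $\beta'=\beta_{n+1}$, $r=\alpha_{n+1}$, and $q=r/\alpha\in[\frac12,1]$. Define
$$
\begin{aligned}
u_n&=(r,0), & g(u_n)&=(0,\tfrac12),\\
v_n&=((1-\beta)r,-\beta/2), & g(v_n)&=(q(1-\alpha),-q),\\
u_{n+1}&=(0,r), & g(u_{n+1})&=(-\tfrac12,0),\\
v_{n+1}&=(\beta'/2,(1-\beta')r), & g(v_{n+1})&=(0,1-r).
\end{aligned}
$$
Set $u_k=v_k=0$ for $k>n+1$, and $g(0)=0$. Then (3.4) holds for $k\ge n$. The four displayed points are distinct and nonzero.

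Write $[u,u']=\langle g(u)-g(u'),u-u'\rangle$. For $t\in[0,1]$, also write $[u,O_t]=\langle g(u)+(t,0),u\rangle$, which is the same expression with $u'=0$ and the value $(-t,0)$ in place of $g(u')$. Using $r\le\frac12$ and $\beta'\le\beta\le\frac12$, we compute
$$
\begin{gathered}
[u_n,O_t]=tr,\qquad [u_{n+1},O_t]=0,\qquad [v_{n+1},O_t]\ge0,\qquad [u_n,u_{n+1}]=0,\\
[v_{n+1},u_n]=(\tfrac12-r)(1-\beta')r\ge0,\qquad [v_{n+1},u_{n+1}]=\beta'\big(\tfrac14-r(1-r)\big)\ge0.
\end{gathered}
$$
The expressions involving $v_n$ are all at least $\beta/4$, because
$$
\begin{gathered}
[v_n,O_t]\ge\frac{q\beta}{2},\qquad [v_n,u_{n+1}]\ge\frac{q\beta}{2},\qquad [v_n,u_n]=\beta\Big(\frac14+\frac q2-q(1-\alpha)r\Big),\\
[v_n,v_{n+1}]\ge\frac{(q+1-r)\beta-q\beta'}{2}\ge\frac{(1-r)\beta}{2}.
\end{gathered}
$$

At the points with index $k<n$, we take $g(u)=u/\varepsilon$ for a small $\varepsilon>0$. Then (3.4) means that $v_k=(1-\beta_k-\beta_k/\varepsilon)u_k$ and $u_{k+1}=M_ku_k$, where
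$$
M_k=1-\alpha_k+\frac{\alpha_k}{\varepsilon}\Big(\frac{\beta_k}{\varepsilon}+\beta_k-1\Big).
$$
Since $\varepsilon^2M_k\to\alpha_k\beta_k>0$ as $\varepsilon\to0$, we can define $u_{n-1},\dots,u_0$ backwards from $u_n$. As $\varepsilon\to0$, all $u_k$ and $v_k$ with $k<n$ tend to zero. So do their $g$-values, with one exception:
$$
g(v_{n-1})\to(-r/\alpha_{n-1},0),\qquad\text{where } r/\alpha_{n-1}\le1.
$$

Let $X$ consist of all the points $u_k,v_k$. For small $\varepsilon$, the mapping $g$ is well defined on $X$, and (c) and (d) hold. To check (b), note that
$$
\langle f(u)-f(u'),u-u'\rangle=\|u-u'\|^2+[u,u'].
$$
If both points are among the four displayed ones, (b) follows from the computations above. If neither is, it follows from $g(u)=u/\varepsilon$. If only $u$ is, the right-hand side tends to $\|u\|^2+[u,O_t]$ for some $t\in[0,1]$, and $\|u\|>0$. Hence (b) holds for small $\varepsilon$.

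**Step 2.** Choose the motion in $H_0$.

The indices with $\alpha_{n+1}<\alpha_n/2$ satisfy $\alpha_n\le2(\alpha_n-\alpha_{n+1})$, so their total contribution to the series in (C3) is finite. We may therefore choose regular indices $n_1<n_2<\cdots$, all congruent modulo $3$, with $\sum_j\alpha_{n_j}\beta_{n_j}=\infty$. Choose $s_j\in(0,1]$ with $s_j\to0$ so slowly that the numbers
$$
\ell_j=\frac{s_j^2\alpha_{n_j}\beta_{n_j}}{8(1+\operatorname{diam}K)}
$$
still have infinite sum.

Fix a point of $K$. Since $K$ is a continuum, for each $i\ge1$ there is a finite chain in $K$ that starts and ends at this point, has consecutive distances less than $1/i$, and passes within $1/i$ of every point of $K$. Join these chains into one polygonal path, and let $\xi_0$ be its starting point.

Put $\xi_{k+1}=\xi_k$ unless $k$ is one of the $n_j$. For $k=n_j$, advance along the path by $\ell_j$, stopping early if the next vertex is reached. Since $\sum\ell_j=\infty$, every vertex is reached. Thus $\{\xi_k\}$ is a relatively compact sequence in the convex hull of $K$, and its cluster set is $K$.

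Put $c_k=(\xi_k-\xi_{k+1})/\alpha_k$. Then $c_k=0$ unless $k$ is one of the $n_j$, and
$$
(1+\operatorname{diam}K)\|c_{n_j}\|\le s_j^2\beta_{n_j}/8.\tag{3.5}
$$

**Step 3.** Assemble the orbit.

Choose mutually orthogonal planes $E_j\subset H_0^\perp$. In $E_j$, apply Step 1 with $n=n_j$ and $\delta=2^{-j}$ to obtain $X_j,f_j,u_k^j,v_k^j$. Define
$$
\begin{aligned}
x_k&=\xi_k+\sum_js_ju_k^j, & a_k&=\sum_js_jf_j(u_k^j),\\
y_k&=\xi_k+\sum_js_jv_k^j, & b_k&=c_k+\sum_js_jf_j(v_k^j).
\end{aligned}
$$
The sets $\{n_j-1,n_j,n_j+1\}$ are disjoint. Hence, by (d), the four series converge, and their sums tend to zero as $k\to\infty$. It follows that $a_k,b_k\to0$, that $\{x_k\}$ and $\{y_k\}$ are relatively compact, and that the cluster set of $\{x_k\}$ is $K$. By (a), these vectors satisfy (3.1).

**Step 4.** Show that Lemma 2.2 applies to the pairs $(x_k,a_k)$ and $(y_k,b_k)$.

Since $X_j$ is finite, (b) gives $\varepsilon_j\in(0,1]$ such that
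$$
\langle f_j(u)-f_j(u'),u-u'\rangle\ge2\varepsilon_j\|f_j(u)-f_j(u')\|^2\quad\text{for all }u,u'\in X_j.
$$
Let $\Lambda$ act as $\varepsilon_jI$ on $E_j$, and as $I$ on the orthogonal complement of all the planes.

Take two different entries $(u,h)$ and $(u',h')$ of the list of pairs. Let $m_j\ge0$ be the contribution of $E_j$ to $\langle h-h',u-u'\rangle$, and let $c,c'$ be the $H_0$-components of $h,h'$. If one of the two entries is $(y_{n_j},b_{n_j})$, then $m_j\ge s_j^2\beta_{n_j}/4$ by (b) and (c). Only entries of this kind can have a nonzero $c$ or $c'$. Hence (3.5) gives
$$
\frac12\sum_jm_j\ge(1+\operatorname{diam}K)(\|c\|+\|c'\|).
$$
The contribution of $H_0$ to the inner product is at least $-(\|c\|+\|c'\|)\operatorname{diam}K$. Also $\|c-c'\|^2\le\|c\|+\|c'\|$, since both norms are at most $\frac18$. Therefore
$$
\langle h-h',u-u'\rangle\ge\frac12\sum_jm_j+\|c-c'\|^2\ge\langle\Lambda(h-h'),h-h'\rangle.
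$$

Lemma 2.2 now provides $C$ and $T$ with $Tx_k=x_k-a_k$ and $Ty_k=y_k-b_k$. By (3.1), $\{x_k\}$ is the Ishikawa sequence of $T$ starting at $x_0$. □

We turn to the plane, where we allow a damping factor as in (1.3):
$$
\begin{cases}
y_n=(1-\beta_n)x_n+\beta_nTx_n,\\
x_{n+1}=(1-\theta_n)\big((1-\alpha_n)x_n+\alpha_nTy_n\big),\quad n\ge0.
\end{cases}\tag{3.6}
$$
The choice $\theta_n\equiv0$ gives (1.1).

**Theorem 3.3.** *Assume (C1)–(C4) and $\sum\sigma_n=\infty$. Let $\theta_n\in[0,1)$ satisfy $\theta_n/\sigma_n\to0$, and let $C=[-2,2]\times[-1,1]$. Then there is a continuous pseudocontractive mapping $T:C\to C$ such that the sequence $\{x_n\}$ generated by (3.6) diverges for Lebesgue almost every $x_0\in C$.*

*Proof.* We superpose hinges that act at smaller and smaller distances from the horizontal axis and push the orbit alternately to the right and to the left.

**Step 1.** Define a family of pseudocontractions.

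For $i\ge0$, put
$$
s_i=4^{-i-3},\qquad\lambda_i(\xi)=s_i\big(10+(-1)^i\xi\big),\qquad\mu_i(\xi)=\lambda_i(\xi)-\lambda_{i+1}(\xi)=\tfrac54s_i\big(6+(-1)^i\xi\big).
$$
On $[-2,2]$, we have $\mu_i>0$, $|\mu_i'|\le\mu_i/4$, and $\sum_{i\ge k}\mu_i=\lambda_k<\frac12$. Given odd nondecreasing functions $\varphi_i:\mathbb R\to[-1,1]$, define
$$
R(\xi,z)=\sum_{i=0}^\infty\varphi_i\big(z/\mu_i(\xi)\big)\big(-\mu_i'z,\ \mu_i(\xi)\big),\qquad T(\xi,z)=(P\xi,-z/2)-R(\xi,z),\tag{3.7}
$$
where $P=P_{[-1,1]}$. Since $|R_1|\le\frac18$ and $|R_2|\le\frac12$, the mapping $T$ sends $C$ into $C$. It is pseudocontractive by Lemma 2.3, and it commutes with the reflection $z\mapsto-z$. If all $\varphi_i$ are continuous, then so is $T$, because the series converges uniformly.

Write $x_n=(\xi_n,h_n)$, $y_n=(\bar\xi_n,v_n)$, and $g(\xi,z)=z/2+R_2(\xi,z)$. Then $|g|\le1$, $g$ has the sign of $z$, and
$$
v_n=h_n-\beta_n\big(h_n+g(x_n)\big),\qquad h_{n+1}=(1-\theta_n)\big(h_n-\alpha_n(h_n+g(y_n))\big).\tag{3.8}
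$$
Also $|\bar\xi_n-\xi_n|\le2\beta_n$.

**Step 2.** Show that, for every mapping (3.7), $h_0>0$ implies $h_n>0$ for all $n$, $h_n\to0$, and $v_n\to0$.

Let $h_n>0$. Suppose first that $v_n>0$. We have $v_n\le(1-\beta_n)h_n$ and $|\mu_i(\bar\xi_n)/\mu_i(\xi_n)-1|\le\beta_n/2$. Hence $v_n/\mu_i(\bar\xi_n)\le h_n/\mu_i(\xi_n)$ for all $i$, and so
$$
R_2(y_n)\le(1+\beta_n/2)R_2(x_n).
$$
Together with $v_n\le h_n-\beta_nR_2(x_n)$, this gives $0<g(y_n)\le g(x_n)$. Since $\alpha_n\le\beta_n$, (3.8) yields
$$
0<(1-\theta_n)v_n\le h_{n+1}\le(1-\alpha_n)h_n.
$$

Suppose next that $v_n\le0$. Then $h_n\le2\beta_n$ and $g(y_n)\le0$. Moreover, $g(y_n)<0$ if $\alpha_n=1$, because then $v_n=-g(x_n)<0$. Hence $0<h_{n+1}\le3\beta_n$.

In both cases, $0<h_{n+1}\le\max\{(1-\alpha_n)h_n,3\beta_n\}$. Since $\sum\alpha_n=\infty$ and $\beta_n\to0$, we obtain $h_n\to0$. Then $v_n\to0$ by (3.8).

**Step 3.** Suppose that $\varphi_0,\dots,\varphi_{k-1}$ vanish near zero and that $\varphi_i=\operatorname{sgn}$ for $i\ge k$, where $\operatorname{sgn}0=0$. Denote the resulting mapping by $T^{(k)}$. Show that, if $h_0\ne0$, its orbit satisfies $(-1)^k\xi_n\ge\frac12$ for infinitely many $n$.

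By symmetry, let $h_0>0$. By Step 2, the points $x_n$ and $y_n$ eventually lie in a strip on which
$$
T^{(k)}(\xi,z)=\big(P\xi+(-1)^ks_k|z|,\ -z/2-\lambda_k(\xi)\operatorname{sgn}z\big).
$$
After reflecting $\xi$ if necessary, we may take the sign $(-1)^k$ to be positive. Write $s=s_k$ and $\lambda=\lambda_k\ge8s$. Suppose that $\xi_n<\frac12$ for all large $n$. All estimates below are for large $n$.

Call a nonnegative sequence $\{c_n\}$ *negligible* if $\sum_{n\le N}c_n=o(\sum_{n\le N}\sigma_n)$ as $N\to\infty$. Summable sequences and $\{\theta_n\}$ are negligible. The property is preserved by sums, constant multiples and shifts of the index. We reach a contradiction by proving that $\{\sigma_n\}$ is negligible.

Since $\xi_n,\bar\xi_n\le1$, we have $P\xi_n\ge\xi_n$ and $P\bar\xi_n\ge\bar\xi_n\ge\xi_n+s\beta_nh_n$. Hence
$$
d_n:=\alpha_n\big(P\bar\xi_n+s|v_n|-\xi_n\big)\ge s\alpha_n(\beta_nh_n+|v_n|),\qquad|\xi_{n+1}-\xi_n-d_n|\le2\theta_n.
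$$
By telescoping, $\{d_n\}$ is negligible. Thus $|\xi_{n+1}-\xi_n|$, $\alpha_n\beta_nh_n$ and $\alpha_n|v_n|$ are negligible.

By (3.8),
$$
u_n:=h_n-v_n=\beta_n\big(\tfrac32h_n+\lambda(\xi_n)\big)\ge8s\beta_n.\tag{3.9}
$$
Therefore $8s\alpha_n\beta_n^2\le\alpha_n\beta_nh_n+\alpha_n|v_n|$, and $\alpha_n\beta_n^2$ is negligible.

It remains to treat $\alpha_n^2$. From (3.9),
$$
|u_{n+1}-u_n|\le2(\beta_n-\beta_{n+1})+|\xi_{n+1}-\xi_n|+\tfrac12|h_{n+1}-h_n|.
$$
Combining this with $h_n=u_n+v_n$ and (3.8), we find
$$
\alpha_n|h_n+g(y_n)|\le|h_{n+1}-h_n|+\theta_n\le2|v_n|+2|v_{n+1}|+e_n,\tag{3.10}
$$
where $e_n=4(\beta_n-\beta_{n+1})+2|\xi_{n+1}-\xi_n|+\theta_n$ is negligible. Put
$$
\tau_n=2\alpha_n|v_n|+2\alpha_{n+1}|v_{n+1}|+e_n,
$$
which is also negligible. We distinguish three cases.

(i) If $v_n\ne0$, then $|h_n+g(y_n)|\ge8s-h_n\ge s$. Multiplying (3.10) by $\alpha_{n+1}\le\alpha_n$ gives $s\alpha_{n+1}^2\le\tau_n$.

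(ii) If $v_{n+1}\ne0$, the same argument gives $s\alpha_{n+2}^2\le\tau_{n+1}$.

(iii) If $v_n=v_{n+1}=0$, then $g(y_n)=0$ and $h_n\ge8s\alpha_n$ by (3.9). Hence (3.10) gives $s\alpha_n^2\le\tau_n$.

In every case, $s\alpha_{n+2}^2\le\tau_n+\tau_{n+1}$ by (C4). Thus $\alpha_n^2$ is negligible, and so is $\sigma_n$. This is the desired contradiction.

**Step 4.** Choose continuous functions $\varphi_k$.

We proceed by induction. Suppose that $\varphi_0,\dots,\varphi_{k-1}$ have been chosen, and consider the orbits of $T^{(k)}$. Their points are Borel functions of $x_0$. By Step 3, we can choose $N_k$ so that, for all $x_0$ outside a set of measure at most $2^{-k}$,
$$
(-1)^k\xi_n\ge\tfrac12\quad\text{for some }n\in[k,N_k].\tag{3.11}
$$
Next choose $\eta_k>0$, smaller than all previous $\eta_i$, with the following property: for all $x_0$ outside a further set of measure at most $2^{-k}$, none of the numbers $|h_n|,|v_n|$ with $n\le N_k$ lies in $(0,\eta_k)$. This is possible because the exceptional sets decrease to the empty set as $\eta_k\downarrow0$. Finally, let $\varphi_k$ be continuous, odd and nondecreasing, vanish near zero, and agree with $\operatorname{sgn}$ outside $(-\eta_k,\eta_k)$.

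Let $T$ be the continuous mapping (3.7) defined by all these functions. Since $\mu_i\le1$, it agrees with $T^{(k)}$ wherever $z=0$ or $|z|\ge\eta_k$. Hence, for $x_0$ outside a set of measure at most $2^{1-k}$, the orbits of $T$ and $T^{(k)}$ coincide up to time $N_k$, and the orbit of $T$ satisfies (3.11). By the Borel–Cantelli lemma, almost every orbit of $T$ satisfies (3.11) for all large $k$. Such an orbit diverges. □

The hypothesis $\sum\sigma_n=\infty$ cannot be removed from Theorem 3.3.

**Theorem 3.4.** *Assume (C1)–(C3), let $\{\beta_n\}$ be nonincreasing, and let $\sum\sigma_n<\infty$. Let $C\subset\mathbb R^2$ be compact and convex, and let $T:C\to C$ be continuous and pseudocontractive. Then, for every $x_0\in C$, the sequence $\{x_n\}$ generated by (1.1) converges to a fixed point of $T$.*

*Proof.* Suppose that $\{x_n\}$ has two distinct cluster points $q,q'$. By Theorem 3.1, both are fixed points. Put
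$$
p=\frac{q+q'}{2},\qquad\rho=\frac{\|q-q'\|}{2},\qquad M=\operatorname{diam}C,\qquad D_n=D_n(p).
$$
Choose the first coordinate axis parallel to $q-q'$, and let $\xi_n$ be the first coordinate of $x_n$.

**Step 1.** Show that $\rho|\xi_{n+1}-\xi_n|\le D_n$.

For $x\in C$, monotonicity gives $\langle Fx,x-q\rangle\ge0$ and $\langle Fx,x-q'\rangle\ge0$. Together, these say that $\langle Fx,x-p\rangle\ge\rho|F_1x|$. Apply this at $x_n$ and $y_n$, and use (3.1).

**Step 2.** Show that $\sum D_n<\infty$.

For large $n$, let $N_n$ be the largest power of $2$ with $6MN_n\beta_n\le\rho$. Then $1/N_n\le12M\beta_n/\rho$. We have $\|Fx\|\le M$ on $C$, $\|w_n\|\le M$, and $x_{n+1}-x_n=-\alpha_nw_n$. Lemma 2.4 and Step 1 therefore give
$$
-2\alpha_n\beta_n\langle a_n,w_n\rangle=2\beta_n\langle Fx_n,x_{n+1}-x_n\rangle\le\Delta_n+\frac{48M^3}{\rho}\alpha_n\beta_n^2+D_n,
$$
where $\Delta_n=2\beta_n\big(\Phi_{N_n}(x_{n+1})-\Phi_{N_n}(x_n)\big)$. Substituting into (3.2), we obtain a constant $c$ such that
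$$
D_n\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+\Delta_n+c\sigma_n.\tag{3.12}
$$

Since $\{\beta_n\}$ is nonincreasing, the indices with $N_n=2^k$ form an interval. Let $m$ be its first index. By summation by parts and the bounds $0\le\Phi_{2^k}\le3M^2$, the sum of $\Delta_n$ over any initial part of this interval is at most
$$
6M^2\beta_m\le M\rho\,2^{-k}.
$$
Hence the partial sums of $\sum\Delta_n$ are bounded above. Summing (3.12) proves the claim.

By Steps 1 and 2, $\{\xi_n\}$ converges. This is impossible, because $q$ and $q'$ have different first coordinates. Thus $\{x_n\}$ has only one cluster point, and Theorem 3.1 completes the proof. □

Theorem 3.3 with $\theta_n\equiv0$ and Theorem 3.4 together give the exact criterion in the plane.

**Corollary 3.5.** *Assume (C1)–(C4). The algorithm (1.1) converges for every continuous pseudocontractive self-mapping of every compact convex subset of $\mathbb R^2$, from every starting point, if and only if*
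$$
\sum_{n=0}^\infty(\alpha_n^2+\alpha_n\beta_n^2)<\infty.
$$

For parameters of power type, our results take the following form.

**Corollary 3.6.** *Let $\alpha_n=(n+1)^{-a}$ and $\beta_n=(n+1)^{-b}$, where $0<b\le a$ and $a+b\le1$. Consider the assertion that (1.1) converges, from every starting point, for all continuous pseudocontractive self-mappings of compact convex subsets of $H$.*

(i) *If $\dim H=2$, it holds if and only if $a>\frac12$ and $a+2b>1$.*

(ii) *If $\dim H\ge2$ and $a=b=\frac12$, it fails.*

(iii) *If $\dim H=\infty$, it fails for all $a$ and $b$.*

**Remark 3.7.**

1) The counterexample of Chidume and Mutangadura [4] concerns the Mann iteration and has a unique fixed point. By Theorem 3.1, no example with a unique fixed point exists for (1.1). In Theorems 3.2 and 3.3, the Ishikawa iterates approach $Fix(T)$ but keep moving along it.

2) The additional hypotheses of Liu [10] and of Chidume and Moore [3] cannot simply be omitted. In particular, no parameters satisfying (C1)–(C4) guarantee (1.2) for all continuous pseudocontractions in infinite dimension.

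3) Theorem 3.4 requires neither (1.2), a modulus of continuity, nor a line search. It applies, for example, to $\alpha_n=(n+1)^{-2/3}$ and $\beta_n=(n+1)^{-1/3}$.

4) Jung's theorem [9] requires only $\theta_n\to0$ and $\sum\theta_n=\infty$ of the damping weights in (1.3). These conditions do not suffice for the resolvent-free scheme (3.6). Indeed, Theorem 3.3 applies to $\alpha_n=\beta_n=(n+1)^{-1/2}$ and $\theta_n=1/((n+2)\log(n+2))$. It does not concern stronger regularization, as in [2], or adaptive step sizes, as in [8, 12].

5) Two cases are not settled here. Our counterexamples assume (C4), so they do not cover arbitrary nonmonotone parameters. We also do not decide universal convergence when $3\le\dim H<\infty$ and $\sum\sigma_n<\infty$.
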